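\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dHH}{d_{\cH\Delta\cH}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Multiple Source Domain Adaptation with Small Sources:\\ Minimax Rates and the Exact Sample Size per Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
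Most guarantees for multiple source domain adaptation assume either that the source weights are given or that every source is large enough to estimate risks on it. We determine what is possible without either assumption. Suppose there are $k$ sources with $m$ examples each, and the target is an unknown mixture that puts weight at most $1/s$ on each source. For every class of VC dimension $d\ge2$, when $s\le k/2$ and $k\gtrsim d\log^2(em)$, the minimax excess of the target risk over the best worst-source risk $\nu$ is of order
\[
\min\left\{1,\ \sqrt{\frac{d}{sm}}+\frac{\log^2(ek/s)}{\sqrt m\,\min\{m,\ \log(ek/\min\{s,d\})\}^{3/2}}\right\}.
\]
One learner attains this rate for all $s$ without target data, and its guarantee extends to arbitrary targets through the $\cH$-divergence. With enough sources the excess decays as $1/m^2$, far below the $1/\sqrt m$ noise of any single source. We also solve the limit of many random sources exactly. Risk at most $\nu+\eps$ on all but a fraction $\beta$ of the domains is attainable if $m$ is above $\arcosh(\beta^{-1/2})/\arsinh\sqrt{\eps/\nu}$, and unattainable if $m$ is below it. Soft-max aggregation needs quadratically more examples in terms of $1/\eps$, and no monotone aggregation of empirical risks does better. For the domain adversarial objective with $N$ classifiers on top of a learned encoder, the sample size per source is $\Theta(\log(N/\beta)/\sqrt\eps)$, however large the finite class of encoders is.
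\end{abstract}

\section{Introduction}
Labeled data often come from many small sources, such as cameras, clinics or individual users. Only some of them resemble the domain where a classifier will be used, and the learner rarely knows which. The classical bounds for multiple source domain adaptation \citep{blitzer,bendavid} are stated for a given weighting of the sources. \citet{zhao17} removed the weights by comparing the target with the worst source. They derived from their bound two adversarial training methods, Hard-Max and Soft-Max, and observed that extra sources can hurt. Their bound needs about $(d+\log k)/\eps^2$ examples from \emph{each} of the $k$ sources to reach accuracy $\eps$ with a class of VC dimension $d$. This leaves three questions. What does it cost not to know the weights? How small can the sources be? Is a hard or soft maximum the right way to combine them?

We answer the first question with matching upper and lower bounds (Thms.~\ref{thm:upper} and~\ref{thm:lower}). The minimax rate has two terms. One is the error of a learner that knows the $s$ relevant sources and pools them. The other is the price of not knowing them, and unlimited unlabeled data do not reduce it in the worst case. This price rises when irrelevant sources are added. It \emph{falls} when sources are added at a fixed relevant fraction, and it levels off at order $1/m^2$ for sources of size $m$.

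The second question has an exact answer when sources are plentiful (Thm.~\ref{thm:exact}). The threshold is given by a Chebyshev polynomial and is the same for every nontrivial VC class. It grows as $\eps^{-1/2}$, whereas estimating the risk of one fixed classifier on one source takes order $\eps^{-2}$ examples. The answer to the third question is no (Thm.~\ref{thm:monotone}). Soft-Max is optimal among monotone rules, but all such rules need order $\eps^{-1}$ examples per source. An optimal learner must sometimes prefer a hypothesis whose sorted empirical risks are at least those of a competitor at every rank. Finally, Thm.~\ref{thm:adv} treats the full adversarial objective with a learned representation. Each source must grow with the capacity of the discriminator, while the capacity of the encoder affects only the number of sources.

\section{Preliminary}\label{sec:prelim}
We fix notation and recall the two bounds from which we start.

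\paragraph{Notations} A \emph{domain} is a distribution $\cD$ on $\mathcal X\times\{0,1\}$, and its \emph{marginal} is the law of $x$. The risk of $g:\mathcal X\to\{0,1\}$ is $\err_\cD(g)=\Pr_\cD(g(x)\ne y)$. The sources $\cD_1,\dots,\cD_k$ independently provide one \emph{batch} of $m$ i.i.d.\ examples each. We write $\err_i$ and $\herr_i$ for the true and empirical risks on source $i$, and $\err_T$ for the risk on the target $\cD_T$. The class $\cH$ has VC dimension $d\ge1$ and satisfies the usual measurability conditions. The letters $c,C$ and the symbol $\lesssim$ refer to universal positive constants. Logarithms are natural.

Our benchmark is the best worst-source risk
\[
\nu=\inf_{h\in\cH}\max_{i\in[k]}\err_i(h).
\]
For a probability vector $\alpha$, let $\cD_\alpha=\sum_i\alpha_i\cD_i$, with risk $\err_\alpha$, and let $\lambda_\alpha=\inf_{h\in\cH}(\err_T(h)+\err_\alpha(h))$. For $s\in[k]$, let $A_s$ be the set of probability vectors with all entries at most $1/s$. Then
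\[
R_s(h)=\max_{\alpha\in A_s}\err_\alpha(h)
\]
is the average of the $s$ largest source risks of $h$. Its empirical version is $\widehat R_s(h)$.

\begin{definition}
The $\cH\Delta\cH$-divergence between two domains is
\[
\dHH(\cD,\cD')=2\sup_{h,h'\in\cH}\left|\Pr\nolimits_\cD(h(x)\ne h'(x))-\Pr\nolimits_{\cD'}(h(x)\ne h'(x))\right|.
\]
\end{definition}

\begin{theorem}[\citealp{bendavid}]\label{thm:bd}
For all $h\in\cH$ and all $\alpha$, $\ \err_T(h)\le\err_\alpha(h)+\frac12\dHH(\cD_T,\cD_\alpha)+\lambda_\alpha$.
\end{theorem}

Written with the population divergence, the bound of \citet{zhao17} says that with probability at least $1-\delta$, for all $h\in\cH$,
\begin{equation}\label{eq:zhao}
\err_T(h)\le\max_i\herr_i(h)+\frac12\max_i\dHH(\cD_T,\cD_i)+\lambda+O\left(\sqrt{\frac{d\log(em/d)+\log(k/\delta)}{m}}\right),
\end{equation}
where $\lambda=\inf_h(\err_T(h)+\max_i\err_i(h))$. It is vacuous when $m\le d$, however many sources there are.

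\section{An Optimal Generalization Bound for Unknown Source Weights}\label{sec:bound}
We first define a replacement for $\max_i\herr_i(h)$. We then give the resulting bound and a matching lower bound, and compare them with earlier results. All proofs are in the appendix.

A small batch says little about its own source, but many batches together say a lot about the \emph{distribution} of the source risks. Let $\pi_h$ be the uniform distribution on $\err_1(h),\dots,\err_k(h)$, counted with multiplicity. Let $Q_h$ be the empirical distribution of the $k$ error counts $m\,\herr_i(h)$. For a distribution $\pi$ on $[0,1]$ and distributions $Q,Q'$ on $\{0,\dots,m\}$, put
\[
B\pi=\int\Bin(m,p)\,d\pi(p),\qquad \|Q-Q'\|=\max_{j\in[m]}\left|Q(\{j,\dots,m\})-Q'(\{j,\dots,m\})\right|.
\]
Then $\EE Q_h=B\pi_h$. We score $h$ by the smallest worst-source risk that could explain its error counts.

\begin{definition}\label{def:score}
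Fix $\delta\in(0,1)$ and let $C_0$ be the constant of Lemma~\ref{lem:conc}. Set
\[
d'=d+\log\frac2\delta,\qquad \ell_s=\log\frac{ek}{s},\qquad \eta=C_0\sqrt{\frac{d'\log(em)}{k}},\qquad a_s=C_0\sqrt{\frac{d'/s+\ell_s}{m}}.
\]
The \emph{deconvolved worst-source risk} of $h$ is $\widehat\nu(h)=\max\{t_1(h),t_2(h)\}$, where
\begin{align*}
t_1(h)&=\min\{t\in[0,1]:\ \|Q_h-B\pi\|\le\eta\text{ for some distribution $\pi$ on }[0,t]\},\\
t_2(h)&=\max_{s\in[k]}\,(\widehat R_s(h)-a_s),
\end{align*}
and $\min\emptyset=\infty$. The learner \emph{Deconv-Max} returns any minimizer $\widehat h$ of $\widehat\nu$ over $\cH$.
\end{definition}

The minimum in $t_1$ is attained by compactness, and $\widehat h$ exists because $\widehat\nu$ takes finitely many values. The rate in our bounds is
\begin{equation}\label{eq:rate}
\rho_s(d)=\sqrt{\frac d{sm}}+\frac{\ell_s^2}{\sqrt m\,L_s(d)^{3/2}},\qquad L_s(d)=\min\left\{m,\ \log\frac{ek}{\min\{s,d\}}\right\}.
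\end{equation}

\begin{theorem}\label{thm:upper}
Let $k\ge d'\log^2(em)$. With probability at least $1-\delta$, for all $h\in\cH$ and all $s\in[k]$,
\[
R_s(h)-C\rho_s(d')\ \le\ \widehat\nu(h)\ \le\ \max_{i\in[k]}\err_i(h).
\]
For smaller $k$, the same holds with $2a_s$ in place of $C\rho_s(d')$.
\end{theorem}

The proof cuts each batch into $n$ blocks, with $n$ of order $L_s$, and lets every block cast a noisy vote on whether the risk exceeds $\widehat\nu(h)$. One vote responds to changes in risk at scale $\sqrt{n/m}$. A Chebyshev polynomial of degree $n$ in the votes sharpens this scale by a factor $\ell_s^2/n^2$. Together with Thm.~\ref{thm:bd}, the theorem gives the following bound.

\begin{corollary}\label{cor:da}
Let $k\ge d'\log^2(em)$. With probability at least $1-\delta$, we have $\widehat\nu(\widehat h)\le\nu$, and for every target and every $h\in\cH$,
\[
\err_T(h)\le\widehat\nu(h)+\min_{s\in[k]}\ \inf_{\alpha\in A_s}\left\{\frac12\dHH(\cD_T,\cD_\alpha)+\lambda_\alpha+C\rho_s(d')\right\}.
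\]
On the same event, if $\cD_T=\cD_\alpha$ with $\alpha\in A_s$, then $\err_T(\widehat h)\le\nu+C\rho_s(d')$.
\end{corollary}

The lower bound allows a learner much more than Deconv-Max uses.

\begin{theorem}\label{thm:lower}
Let $\cH$ be any class of VC dimension $d\ge2$, and let $m\ge1$ and $1\le s\le k/2$. Consider any randomized learner that receives the batches and the exact target marginal, and returns a classifier $g$, not necessarily in $\cH$.
\begin{enumerate}
\item[(i)] There are sources and a target $\cD_T=\cD_\alpha$ with $\alpha\in A_s$ such that, with probability at least $c$,
\[
\err_T(g)\ge\nu+c\min\{1,\rho_s(d)\}.
\]
This holds even if the learner also receives the exact marginal of every source.
\item[(ii)] If $k\ge C$, there are sources, a target and $\alpha\in A_s$ with $\dHH(\cD_T,\cD_\alpha)=0$ such that, with probability at least $c$,
\[
\err_T(g)\ge\nu+\lambda_\alpha+c\min\left\{1,\ \frac{\ell_s^2}{\sqrt m\,L_s(1)^{3/2}}\right\}.
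\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark}. At constant confidence, part (i) and Corollary~\ref{cor:da} determine the minimax rate for mixture targets. In the remaining range $k<d'\log^2(em)$, the bounds differ by a factor $O((1+\log\log(em))^{3/2})$. Part (ii) shows that the second term of \eqref{eq:rate} cannot be absorbed into $\lambda_\alpha$; note that $L_s(1)$ and $L_s(d)$ have the same order when $k\ge d^2$.

The second term also says when more sources help. If $s$ is fixed and $k$ grows, it rises to order $\sqrt{\log k/m}$, as in \eqref{eq:zhao}. A learner that knew the relevant sources would not pay this, so the harm from irrelevant sources is a property of the problem. If instead $s=\beta k\ge d$ with $\beta$ fixed, the term equals
\[
\frac{\log^2(e/\beta)}{\sqrt m\,\log^{3/2}(ek/d)}\quad\text{until $\log(ek/d)=m$, and then}\quad\frac{\log^2(e/\beta)}{m^2}.
\]
Here $\log k$ is in the denominator. Reaching $1/m^2$ takes exponentially many sources, and part (i) shows that this is unavoidable.

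\paragraph{Comparison with Existing Bounds} For every $\alpha$ we have $\lambda_\alpha\le\lambda$ and $\dHH(\cD_T,\cD_\alpha)\le\max_i\dHH(\cD_T,\cD_i)$. Also $\min\{1,\rho_s(d')\}\lesssim\sqrt{(d'+\log k)/m}$. So up to the constant in the last term, our guarantee for $\widehat h$ is never worse than the one \eqref{eq:zhao} gives for its minimizer, and it remains informative when $m\ll d$. The weighted bounds of \citet{blitzer}, \citet{zhao18} and \citet{wen} concern a risk weighted by a chosen $\alpha$. Here one classifier serves all $\alpha$, at the price of using $\nu$ as the benchmark.

The closest result is that of \citet{dgh}. They show that $\widetilde\Theta(\tau d/(\beta(\tau-\nu)^2))$ examples \emph{in total} are necessary and sufficient to compete with the hypotheses whose risk is at most $\tau$ on all but a fraction $\beta$ of the sources. Their learner may draw as many examples as it likes from any source. Up to logarithms and the dependence on $\tau$, this corresponds to the first term of \eqref{eq:rate}. We claim no novelty for that term, or for the statistic $t_2$ (compare their subset certificates). Our contribution is the second term, which governs how thinly the examples can be spread.

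\section{Hard-Max, Soft-Max and the Exact Sample Size per Source}\label{sec:exact}
We now let $k$ grow with $m$ fixed, in the model of \citet{dhs}. The sources are drawn i.i.d.\ from a distribution $\Pi$ over domains, and the learner sees only their batches. From here on $\nu$ is a parameter, and $\Pi$ is \emph{admissible} if some $h^*\in\cH$ has $\err_\cD(h^*)\le\nu$ for $\Pi$-almost every $\cD$. A classifier $g$ \emph{fails} if
\[
\Pr\nolimits_{\cD\sim\Pi}(\err_\cD(g)>\tau)>\beta.
\]
A learner \emph{succeeds} if the probability that its output fails tends to $0$ as $k\to\infty$, uniformly over admissible $\Pi$. In this section $0<\nu<\tau<1-\nu$, $\eps=\tau-\nu$ and $0<\beta<1$. We write $T_m$ for the Chebyshev polynomial of degree $m$.

\begin{theorem}\label{thm:exact}
Let $\beta_m^*=T_m(\sqrt{\tau/\nu})^{-2}$.
\begin{enumerate}
\item[(i)] If $\beta>\beta_m^*$, then Deconv-Max with $\delta=1/k$ succeeds on every class of finite VC dimension. More precisely, for every $k$ and $\delta$, with probability at least $1-\delta$,
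\[
\Pr\nolimits_{\cD\sim\Pi}(\err_\cD(\widehat h)>\tau)\le\bigl(1+\eta\,T_m(1+2/\nu)\bigr)\beta_m^*.
\]
\item[(ii)] If $\beta<\beta_m^*$ and $|\cH|\ge3$, then for every $k$, every randomized learner, proper or not, fails with probability at least $1/2$ on some admissible $\Pi$.
\end{enumerate}
\end{theorem}

Solving $\beta=\beta_m^*$ gives the threshold
\begin{equation}\label{eq:mstar}
m^*=\frac{\arcosh(\beta^{-1/2})}{\arsinh\sqrt{\eps/\nu}},
\end{equation}
which is $\Theta(\sqrt{\nu/\eps}\,\log(1/\beta))$ for $\eps\le\nu$ and $\beta\le1/2$. Deconv-Max attains it without knowing $\nu$, $\tau$ or $\beta$. For comparison, the analysis of \citet{dhs} uses $O((d+\log(k/\delta))/\eps^2)$ examples per source.

Call a learner a \emph{monotone rule} if it returns a minimizer of $M_k(\herr_1(h),\dots,\herr_k(h))$, where $M_k$ is symmetric and nondecreasing in each argument. As usual for empirical risk minimization, a guarantee must hold for every minimizer. Pooling and the average of the top $s$ risks are monotone rules. So are the two objectives of \citet{zhao17} without their discriminator term: Hard-Max minimizes $\max_i\herr_i(h)$, and Soft-Max minimizes $\gamma^{-1}\log\sum_i\exp(\gamma\,\herr_i(h))$.

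\begin{theorem}\label{thm:monotone}
If $\beta>(\nu/\tau)^m$, then Soft-Max with a sufficiently large constant $\gamma$ succeeds on every class of finite VC dimension. There is a class of two hypotheses on which no monotone rule succeeds if $\beta<(\nu/\tau)^m$, and on which Hard-Max does not succeed for any $m$ and $\beta$.
\end{theorem}

\noindent\textbf{Remark}. Soft-Max was introduced as a smooth approximation of Hard-Max. For small sources it is statistically better than Hard-Max, and optimal among monotone rules. Its threshold $\log(1/\beta)/\log(\tau/\nu)$ is nevertheless of order $(\nu/\eps)\log(1/\beta)$ for $\eps\le\nu$. A monotone rule is misled by a hypothesis that is perfect on most sources and poor on a few. Deconv-Max notices that such a hypothesis has too many large error counts relative to its moderate ones. Table~\ref{tab} shows the size of the gap.

\begin{table}[htb]
\centering
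\caption{Examples per source for $\nu=0.2$, $\beta=0.05$ and unlimited sources, computed from Thms.~\ref{thm:exact} and~\ref{thm:monotone}. The last column is the size at which a risk of $\nu$ is estimated with standard error $\eps$.}\label{tab}
\begin{tabular}{cccc}\toprule
$\eps$ & Optimal & Best monotone rule & $\nu(1-\nu)/\eps^2$\\\midrule
$0.05$ & $5$ & $14$ & $64$\\
$0.01$ & $10$ & $62$ & $1{,}600$\\
$0.001$ & $31$ & $601$ & $160{,}000$\\\bottomrule
\end{tabular}
\end{table}

\section{Multisource Adversarial Learning with Small Sources}\label{sec:adv}
Domain adversarial networks also learn the representation. Let $\Phi$ be a finite class of encoders $\phi:\mathcal X\to\mathcal Z$, and let $\cH$ now be a class of $N\ge2$ classifiers on $\mathcal Z$. For networks with finite precision, $\log|\Phi|$ and $\log N$ count the bits in the weights. Write $\phi\cD$ for the domain induced on $\mathcal Z$. The population form of the per-source objective of \citet{zhao17} is
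\[
J_\cD(\phi,h)=\err_\cD(h\circ\phi)+\tfrac12\dHH(\phi\cD_T,\phi\cD).
\]
We keep the model of Sec.~\ref{sec:exact} with $J$ in place of the risk. Thus $\Pi$ is admissible if some pair has $J_\cD\le\nu$ almost surely, and a pair fails if $\Pr_{\cD\sim\Pi}(J_\cD>\nu+\eps)>\beta$. The learner knows $\nu\in[0,2]$ and the target marginal, and returns a pair in $\Phi\times\cH$.

\begin{theorem}\label{thm:adv}
Let $0<\eps\le1/8$ and $0<\beta\le1/4$.
\begin{enumerate}
\item[(i)] With $m=\lceil C\log(N/\beta)/\sqrt\eps\,\rceil$ and $k\ge C\,14^{2m}\log(2N|\Phi|/\delta)$, there is a learner that fails with probability at most $\delta$ on every admissible $\Pi$.
\item[(ii)] For every $N$ there is a problem with $|\Phi|=2$ and $\nu=1/4$ such that, if $m\le c\log(N/\beta)/\sqrt\eps$, then for every $k$, every learner fails with probability at least $1/2$ on some admissible $\Pi$.
\end{enumerate}
\end{theorem}

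\noindent\textbf{Remark}. All sources share the encoder, so its capacity can be paid for with more sources. Each source may be separated from the target by a different discriminator, and no number of sources makes up for that.

\section{Related Work}
Worst-case risk over a set of source mixtures is the objective of agnostic federated learning \citep{mohri} and of group distributionally robust optimization \citep{sagawa}. \citet{li} study the soft maximum under the name of tilted risk. When examples can be requested on demand, \citet{peng} and \citet{zhang} determined the total sample complexity of minimizing the worst-source risk up to logarithms. \citet{mansour} select mixture weights with labeled target data. \citet{hk}, \citet{hx} and \citet{cm} study the cost of not knowing source quality under other notions of relatedness, such as transfer exponents and parameter bias. The size of the individual sources is the subject of \citet{zheng}, who gives sufficient conditions for pooled risk minimization, and of \citet{alia}, who show that very few examples per task suffice to metalearn a representation. Both consider average risk.

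Our techniques come from the estimation of mixtures and nonsmooth functionals. \citet{tian} and \citet{vinayak} showed that the mixing distribution of $\Bin(m,p)$ can be learned to Wasserstein error $1/m$ from many batches. \citet{cdrv} found a rate of the form $\log^2/\log^{3/2}$ for estimating the minimum of a Gaussian mean vector, using Chebyshev polynomials and moment matching. Their result is the one-hypothesis Gaussian precursor of the second term in \eqref{eq:rate}, and we owe the use of Chebyshev growth at an endpoint to that line of work (see also \citealp{wy}). In place of their empirical Laplace transform we use bounded monotone block votes. These give uniformity over a VC class and cover the range beyond the Gaussian approximation. Minimizing a functional over a confidence neighborhood, as in $t_1$, follows \citet{donoho}. The extremal measures in Lemma~\ref{lem:match} are classical in the theory of moments.

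\section{Conclusion}
We determined the minimax cost of unknown source weights relative to the best worst-source risk, and the exact number of examples that each source must provide when sources are plentiful. The optimal learner deconvolves the distribution of error counts, and monotone aggregation cannot match it. The results are statistical: we do not give an efficient way to minimize $\widehat\nu$ over a large class. It also remains open how the finite-sample rate depends on $\nu$, and whether $\log N$ in Thm.~\ref{thm:adv} can be replaced by a VC dimension.

\begin{thebibliography}{99}\small
\bibitem[Aliakbarpour et al.(2024)]{alia} M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. \emph{COLT}, 2024.
\bibitem[Ben-David et al.(2010)]{bendavid} S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 79, 2010.
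\bibitem[Blitzer et al.(2008)]{blitzer} J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman. Learning bounds for domain adaptation. \emph{NIPS}, 2008.
\bibitem[Boucheron et al.(2005)]{bbl} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
\bibitem[Carpentier et al.(2021)]{cdrv} A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen. Estimating minimum effect with outlier selection. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Chakraborty and Maity(2026)]{cm} A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
\bibitem[Donoho(1988)]{donoho} D. Donoho. One-sided inference about functionals of a density. \emph{Annals of Statistics}, 16, 1988.
\bibitem[Dwork et al.(2025)]{dhs} C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704, 2025.
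\bibitem[Dwork et al.(2026)]{dgh} C. Dwork, A. Ghasemi, and L. Hu. Rural readiness: domain generalization with adversarially chosen domains. arXiv:2610.40468, 2026.
\bibitem[Hanneke and Kpotufe(2022)]{hk} S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. \emph{Annals of Statistics}, 50, 2022.
\bibitem[Hanneke and Xu(2026)]{hx} S. Hanneke and M. Xu. When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
\bibitem[Li et al.(2021)]{li} T. Li, A. Beirami, M. Sanjabi, and V. Smith. Tilted empirical risk minimization. \emph{ICLR}, 2021.
\bibitem[Mansour et al.(2021)]{mansour} Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu. A theory of multiple-source adaptation with limited target labeled data. \emph{AISTATS}, 2021.
\bibitem[Mohri et al.(2019)]{mohri} M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. \emph{ICML}, 2019.
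\bibitem[Peng(2024)]{peng} B. Peng. The sample complexity of multi-distribution learning. \emph{COLT}, 2024.
\bibitem[Sagawa et al.(2020)]{sagawa} S. Sagawa, P. W. Koh, T. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. \emph{ICLR}, 2020.
\bibitem[Tian et al.(2017)]{tian} K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. \emph{NIPS}, 2017.
\bibitem[Vinayak et al.(2019)]{vinayak} R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{ICML}, 2019.
\bibitem[Wen et al.(2020)]{wen} J. Wen, R. Greiner, and D. Schuurmans. Domain aggregation networks for multi-source domain adaptation. \emph{ICML}, 2020.
\bibitem[Wu and Yang(2019)]{wy} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 2019.
\bibitem[Zhang et al.(2024)]{zhang} Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. \emph{COLT}, 2024.
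\bibitem[Zhao et al.(2017)]{zhao17} H. Zhao, S. Zhang, G. Wu, J. P. Costeira, J. M. F. Moura, and G. J. Gordon. Multiple source domain adaptation with adversarial learning. arXiv:1705.09684, 2017.
\bibitem[Zhao et al.(2018)]{zhao18} H. Zhao, S. Zhang, G. Wu, J. M. F. Moura, J. P. Costeira, and G. J. Gordon. Adversarial multiple source domain adaptation. \emph{NeurIPS}, 2018.
\bibitem[Zheng(2026)]{zheng} H. Zheng. How many samples are enough for learning across domains? arXiv:2609.39336, 2026.
\end{thebibliography}

\appendix
\section{Outline}
Sec.~\ref{sec:tools} lists the standard facts that we use. Sec.~\ref{sec:proofs} proves the theorems in the order in which they were stated.

\section{Technical Tools}\label{sec:tools}
\begin{theorem}[VC inequality; see \citealp{bbl}, Sec.~3]\label{thm:vc}
Let $Z_1,\dots,Z_n$ be independent and let $\mathcal A$ be a class of sets of VC dimension at most $v$, with $v\ge1$. With probability at least $1-\delta$,
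\[
\sup_{A\in\mathcal A}\left|\frac1n\sum_{i=1}^n\bigl(\mathbf 1(Z_i\in A)-\Pr(Z_i\in A)\bigr)\right|\le C\sqrt{\frac{v+\log(1/\delta)}n}.
\]
\end{theorem}
This is usually stated for identically distributed variables. Its proof, by bounded differences, symmetrization and the bound $C\sqrt{v/n}$ on Rademacher averages, uses only independence. We also use Sauer's lemma: a class of VC dimension $d$ has at most $(en/d)^d$ patterns on $n\ge d$ points.

\begin{lemma}[Chebyshev polynomials]\label{lem:cheb}
For $n\ge1$:
\begin{enumerate}
\item[(a)] $|T_n|\le1$ on $[-1,1]$, and $T_n(\cos(j\pi/n))=(-1)^j$.
\item[(b)] For $x\ge1$, $T_n(x)=\cosh(n\arcosh x)$ is increasing, and $\frac12(1+\sqrt{2(x-1)})^n\le T_n(x)\le(2x)^n$.
\item[(c)] $\frac12(1+T_n(2z-1))=T_n(\sqrt z)^2$ for $z\ge0$.
\item[(d)] For $a>0$, the absolute values of the coefficients of $y\mapsto T_n(ay-1)$ sum to $T_n(a+1)$.
\end{enumerate}
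\end{lemma}
Part (d) holds because all roots of that polynomial are positive. Its coefficients therefore alternate in sign, and we may evaluate it at $y=-1$.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Thm.~\ref{thm:upper}}
\begin{lemma}\label{lem:conc}
There is a universal $C_0$ such that, with probability at least $1-\delta$, for all $h\in\cH$ and $s\in[k]$,
\[
\|Q_h-B\pi_h\|\le\eta\qquad\text{and}\qquad|\widehat R_s(h)-R_s(h)|\le a_s.
\]
The same holds if the sources are drawn i.i.d.\ from $\Pi$ and $\pi_h$ denotes the law of $\err_\cD(h)$ under $\Pi$.
\end{lemma}
\begin{proof}
Treat each batch as one observation, and consider the sets of batches on which $h$ makes at least $j$ errors, for $h\in\cH$ and $j\in[m]$. If these sets shatter $v\ge d$ batches, Sauer's lemma gives $2^v\le m(evm/d)^d$, so $v\lesssim d\log(em)$. In both sampling models the batches are independent and $\EE Q_h=B\pi_h$. Thm.~\ref{thm:vc} gives the first inequality with probability at least $1-\delta/2$.

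For the second, condition on the sources. For each $I\subseteq[k]$ of size $s$, apply Thm.~\ref{thm:vc} to the $sm$ examples from $I$ with failure probability $\delta\,2^{-s-1}e^{-s\ell_s}$. The true and empirical average risks over $I$ then differ by at most $a_s$ for all $h$. Since $\binom ks\le e^{s\ell_s}$, the failure probabilities sum to at most $\delta/2$. Now maximize over $I$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $W:\{0,1\}^m\to[0,1]$ be nondecreasing in each coordinate, and let $w(p)$ be its mean under i.i.d.\ Bernoulli$(p)$ bits. Then $|\int w\,d\pi_0-\int w\,d\pi_1|\le\|B\pi_0-B\pi_1\|$ for all distributions $\pi_0,\pi_1$ on $[0,1]$.
\end{lemma}
\begin{proof}
Let $\psi(x)$ be the average of $W$ over strings with $x$ ones, so that $w(p)=\EE\psi(\Bin(m,p))$. Flipping a random zero in a uniform string with $x$ ones gives a uniform string with $x+1$ ones. Hence $\psi$ is nondecreasing. Write $\psi(x)=\psi(0)+\sum_j(\psi(j)-\psi(j-1))\mathbf 1(x\ge j)$. The increments are nonnegative and sum to at most $1$, which proves the claim.
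\end{proof}

The next lemma is the main step. Its bound depends on $m$ only through the block length $b$.

\begin{lemma}\label{lem:tail}
Let $1\le n\le m$, $b=\lfloor m/n\rfloor$ and $t\in[0,1]$. Suppose $\pi_0$ is supported on $[0,t]$ and $\|B\pi_0-B\pi_1\|\le10^{-n}$. Then for $0\le u\le b^{-1/2}$,
\[
\pi_1(\{p\ge t+u\})\le6\exp\left(-\tfrac n2\,b^{1/4}\sqrt u\right).
\]
\end{lemma}
\begin{proof}
We may assume $t+u\le1$. Let $\kappa(x)$ be $(x-bt)/(6\sqrt b)$ clipped to $[-\frac12,\frac12]$. Define the vote of a block with $x$ errors, and its mean, by
\[
v(x)=\tfrac12+\tfrac12\bigl(\kappa(x)-\EE\kappa(\Bin(b,t))\bigr)\in[0,1],\qquad y(p)=\EE v(\Bin(b,p)).
\]
Both functions are nondecreasing and $y(t)=\frac12$. Moreover $y'(p)=b\,\EE[v(Y+1)-v(Y)]$ with $Y\sim\Bin(b-1,p)$.

Let $t\le p\le t+u$. By Chebyshev's inequality, $|Y-(b-1)p|\le\sqrt b$ with probability at least $3/4$. On that event both $Y$ and $Y+1$ are within $2\sqrt b+1\le3\sqrt b$ of $bt$, so $v(Y+1)-v(Y)=1/(12\sqrt b)$. Thus $y'(p)\ge\sqrt b/16$, and
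\[
4y(t+u)-1\ge1+u\sqrt b/4.
\]

Put $G(p)=1+T_n(4y(p)-1)$. Then $G\ge0$ on $[0,1]$ and $G\le2$ on $[0,t]$. We have $\log(1+z)\ge z/\sqrt2$ for $0\le z\le1/\sqrt2$. So Lemma~\ref{lem:cheb}(b) gives, for $p\ge t+u$,
\[
G(p)\ge\tfrac12\left(1+\sqrt{u\sqrt b/2}\right)^n\ge\tfrac12\exp\left(\tfrac n2\,b^{1/4}\sqrt u\right).
\]

For $j\le n$, the power $y(p)^j$ is the mean of the product of the votes of $j$ disjoint blocks of length $b$. This product is a nondecreasing $[0,1]$-valued function of $m$ bits. By Lemmas~\ref{lem:mono} and~\ref{lem:cheb}(b,d),
\[
\int G\,d\pi_1\le\int G\,d\pi_0+T_n(5)\,10^{-n}\le3.
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:conc}. Fix $h$ and put $t=\widehat\nu(h)$. The measure $\pi_h$ is feasible in the definition of $t_1$, and $\widehat R_j(h)-a_j\le R_j(h)$ for all $j$. Hence $0\le t\le\max_i\err_i(h)$. From $t\ge t_2(h)$ we get
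\begin{equation}\label{eq:crude}
R_j(h)\le t+2a_j\qquad\text{for all }j\in[k].
\end{equation}
This proves the statement for small $k$.

Now let $k\ge d'\log^2(em)$, so that $\eta\le C_0(d'/k)^{1/4}$. Put $n=\min\{m,\lfloor\log_{10}(1/(2\eta))\rfloor\}$. Then $n\ge\min\{m,\frac1{10}\log(ek/d')-C\}$. Since $\ell_s\ge1$,
\begin{equation}\label{eq:L}
L_s(d')\le\max\bigl\{\ell_s,\ \min\{m,\log(ek/d')\}\bigr\}\lesssim\max\{\ell_s,n\}.
\end{equation}
If $n<16\ell_s$, then \eqref{eq:L} gives $a_s\lesssim\rho_s(d')$, and \eqref{eq:crude} suffices.

Suppose $n\ge16\ell_s$. Since $t\ge t_1(h)$, some $\pi_0$ on $[0,t]$ has $\|B\pi_0-B\pi_h\|\le2\eta\le10^{-n}$. So Lemma~\ref{lem:tail} applies with $\pi_1=\pi_h$. Let $u_0=4\ell_s^2/(n^2\sqrt b)\le b^{-1/2}$ and $I=\{i:\err_i(h)>t+b^{-1/2}\}$. Then
\begin{equation}\label{eq:split}
R_s(h)\le t+u_0+\frac1s\sum_{i\notin I}(\err_i(h)-t-u_0)_++\frac1s\sum_{i\in I}(\err_i(h)-t).
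\end{equation}
Integrating the tail bound, with the substitution $z=\frac n2b^{1/4}\sqrt u$, shows that the first sum is at most
\[
6k\int_{u_0}^\infty e^{-\frac n2b^{1/4}\sqrt u}\,du=\frac{48k(\ell_s+1)e^{-\ell_s}}{n^2\sqrt b}\lesssim\frac{s\,\ell_s}{n^2\sqrt b}.
\]
For the second sum, suppose $j=|I|\ge1$. Lemma~\ref{lem:tail} gives $j\le6ke^{-n/2}$, and $k\le se^{n/16}$ by assumption. Hence $j\le s$ and $jk\le6s^2e^{-3n/8}$. By \eqref{eq:crude} and $\ell_j\le k/j$, the second sum is at most
\[
2ja_j\le2C_0\sqrt{\frac{jd'+jk}m}\lesssim s\left(\sqrt{\frac{d'}{sm}}+\frac{e^{-3n/16}}{\sqrt m}\right).
\]
Insert both bounds in \eqref{eq:split}, and use $b\ge m/(2n)$ and $e^{-3n/16}\lesssim n^{-3/2}$. This gives
\[
R_s(h)-t\lesssim\sqrt{\frac{d'}{sm}}+\frac{\ell_s^2}{\sqrt m\,n^{3/2}}\lesssim\rho_s(d'),
\]
where the last step is \eqref{eq:L}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}\label{sec:lowerproof}
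We need two risk distributions with matching moments, and a bound showing that batches cannot tell them apart.

\begin{lemma}\label{lem:match}
Let $n\ge1$, $a\in\mathbb R$ and $w,\xi>0$. There are finitely supported distributions $\pi_0$ on $[a-w,a]$ and $\pi_1$ on $[a-w,a]\cup\{a+\xi w\}$ with the same first $n$ moments, such that
\[
\pi_1(\{a+\xi w\})=T_n(\sqrt{1+\xi})^{-2}\ge e^{-2n\sqrt\xi}.
\]
\end{lemma}
\begin{proof}
After an affine change of variable, the interval is $[-1,1]$ and the extra point is $z=1+2\xi$. Let $z_j=\cos(j\pi/n)$ for $0\le j\le n$, and put $\omega_j=\prod_{i\ne j}(z-z_i)/(z_j-z_i)$. By Lagrange interpolation, $P(z)=\sum_j\omega_jP(z_j)$ for every polynomial $P$ of degree at most $n$. The sign of $\omega_j$ is $(-1)^j$. Taking $P=1$ and $P=T_n$ gives
\[
Z:=\sum_{j\text{ even}}\omega_j=1+\sum_{j\text{ odd}}|\omega_j|=\tfrac12(1+T_n(z))=T_n(\sqrt{1+\xi})^2.
\]
Let $\pi_0$ put mass $\omega_j/Z$ on $z_j$ for even $j$. Let $\pi_1$ put mass $|\omega_j|/Z$ on $z_j$ for odd $j$, and mass $1/Z$ on $z$. Finally, $T_n(\sqrt{1+\xi})=\cosh(n\arsinh\sqrt\xi)\le e^{n\sqrt\xi}$.
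\end{proof}

\begin{lemma}\label{lem:tv}
Let $P_p$ be distributions on a finite set that depend affinely on $p\in\mathbb R^2$. Let $\mu,\mu'$ be priors on $p$ with the same moments of total degree at most $n$, where $1\le n\le m$. Suppose that for some $P_*$, $\chi^2(P_p\|P_*)\le n/(16em)$ on both supports. Then the total variation distance between $\int P_p^m\,d\mu$ and $\int P_p^m\,d\mu'$ is at most $4^{-n}/3$, and it is $0$ if $n=m$.
\end{lemma}
\begin{proof}
Write $dP_p/dP_*=1+f_p$. The density of $P_p^m$ with respect to $P_*^m$ is $\sum_{S\subseteq[m]}\prod_{i\in S}f_p(z_i)$. The terms with $|S|\le n$ are polynomials of degree at most $n$ in $p$, so they have the same integral under both priors. The terms are orthogonal in $L^2(P_*^m)$. For each $p$, the sum of the remaining terms therefore has squared norm
\[
\sum_{j>n}\binom mj\chi^2(P_p\|P_*)^j\le\sum_{j>n}\left(\frac{em}j\cdot\frac n{16em}\right)^j\le\frac{16^{-n}}{15}.
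\]
The two mixture densities thus differ by at most $2\cdot4^{-n}/\sqrt{15}$ in $L^2$, and hence in $L^1$. If $n=m$, no terms remain.
\end{proof}

We use two elementary facts. If the laws of the data under the two values of a uniform bit are within total variation $1/3$, then any guess of the bit is wrong with probability at least $1/3$. A $[0,1]$-valued variable with mean at least $q$ is at least $q/2$ with probability at least $q/2$. The instances below are random, and averaging then gives a fixed instance with the same failure probability. Let $x_0,\dots,x_{d-1}$ be shattered by $\cH$. For part (i), it suffices to treat each term of $\rho_s(d)$ separately.

\paragraph{Part (i), first term} Let $\theta=\frac1{10}\min\{1,\sqrt{(d-1)/(sm)}\}$, and let $\sigma$ be uniform on $\{0,1\}^{d-1}$. The target and the first $s$ sources have the uniform marginal on $x_1,\dots,x_{d-1}$, and give $x_j$ the label $\sigma_j$ with probability $\frac12+\theta$. The other sources are the point mass at $(x_0,0)$. The marginals do not depend on $\sigma$, and $\nu\le\frac12-\theta$.

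Flipping one bit of $\sigma$ changes the law of the data by a KL divergence of at most $10\theta^2sm/(d-1)\le1/10$. By Pinsker's inequality the total variation distance is below $1/3$. So the fraction $F$ of indices $j\in[d-1]$ with $g(x_j)\ne\sigma_j$ has mean at least $1/3$. Since $\err_T(g)=\frac12-\theta+2\theta F$, we get $\err_T(g)\ge\nu+\theta/3$ with probability at least $1/6$.

\paragraph{Part (i), second term} Let $r=\min\{s,d-1\}$ and $K=1272^2$. If $k<Kr$, then $\ell_s\lesssim1$ and $d/s\ge1/K$, so the first term dominates up to a constant. Assume $k\ge Kr$, and set
\[
n=\lceil L_s(d)\rceil,\qquad a=\frac38,\qquad w=\frac1{32}\sqrt{\frac nm},\qquad \xi=\min\left\{1,\frac{\ell_s^2}{16n^2}\right\},\qquad \eps=\xi w.
\]
If $\ell_s\le4n$, then $\eps=\ell_s^2/(512\sqrt m\,n^{3/2})$. Otherwise $n=m$ and $\eps=1/32$. It therefore suffices to force an excess of order $\eps$.

Take $\pi_0,\pi_1$ from Lemma~\ref{lem:match}, and replace each by its equal mixture with the point mass at $a$. The first $n$ moments still agree, and now
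\[
\pi_0(\{a\})\ge\tfrac12,\qquad\pi_1(\{a+\eps\})\ge\tfrac12e^{-\ell_s/2}.
\]

\emph{The sources.} For $j\in[r]$ and $p_0,p_1\in[a-w,a+w]$, let $\cD^j(p_0,p_1)$ have the masses
\[
(x_0,1):\tfrac{p_0+p_1}2-\tfrac14,\qquad(x_0,0):\tfrac34-\tfrac{p_0+p_1}2,\qquad(x_j,1):\tfrac14+\tfrac{p_0-p_1}2,\qquad(x_j,0):\tfrac14-\tfrac{p_0-p_1}2.
\]
Its marginal is uniform on $\{x_0,x_j\}$. Any $g$ has risk at least $p_{g(x_j)}$ on it, with equality if $g(x_0)=0$. Its $\chi^2$ divergence from $\cD^j(a,a)$ is at most $(8+\frac83+4+4)w^2\le22w^2\le n/(16em)$.

Let $k_0=\lfloor k/(4r)\rfloor$ and $s_0=\lceil s/r\rceil$, and draw independent uniform bits $\sigma_1,\dots,\sigma_r$. Group $j$ contains $k_0$ sources $\cD^j(p_0,p_1)$, each with independent draws $p_{\sigma_j}\sim\pi_0$ and $p_{1-\sigma_j}\sim\pi_1$. It also contains $s_0$ \emph{neutral} sources $\cD^j(a,a)$. This uses at most $k/4+s+r\le k$ sources, and the rest are copies of $\cD^1(a,a)$. A hypothesis with $h(x_0)=0$ and $h(x_j)=\sigma_j$ for all $j$ shows that $\nu\le a$.

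\emph{The target.} Call a source in group $j$ \emph{marked} if $p_{\sigma_j}=a$ and $p_{1-\sigma_j}=a+\eps$. The number $N_j$ of marked sources is binomial. Using $k_0\ge k/(8r)$, $r\le s\le k$ and $s_0\le2s/r$, we get
\[
\EE N_j\ge\frac{k_0e^{-\ell_s/2}}4\ge\frac{\sqrt{ks}}{53r}\ge\max\left\{24,\frac{s_0}{106}\right\}.
\]
By Chebyshev's inequality,
\begin{equation}\label{eq:marked}
\Pr(N_j\ge s_0/212)\ge1-4/\EE N_j\ge5/6.
\end{equation}
From each group select $\min\{N_j,s_0\}$ marked sources, and add neutral ones to reach $s_0$. The target is the uniform mixture of these $rs_0\ge s$ sources. Its marginal, like those of the sources, does not depend on any random choice.

\emph{The excess risk.} If $n<m$, then $k_0\le k/\min\{s,d\}\le4^n$. So for every value of $n$, Lemma~\ref{lem:tv} shows that the laws of the batches of group $j$ under $\sigma_j=0$ and $\sigma_j=1$ are within total variation $1/3$. Everything else that the learner sees is independent of $\sigma_j$ and of these batches. Hence $\Pr(g(x_j)\ne\sigma_j)\ge1/3$.

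Let $F$ be the fraction of groups with $g(x_j)\ne\sigma_j$ and $N_j\ge s_0/212$. By \eqref{eq:marked}, $\EE F\ge1/6$. The risk of $g$ is at least $a$ on every selected source. It is at least $a+\eps$ on the marked sources of any group with $g(x_j)\ne\sigma_j$. Therefore $\err_T(g)\ge\nu+\eps F/212$, and $F\ge1/12$ with probability at least $1/12$. This proves part (i).

\paragraph{Part (ii)} We use a second family of domains, which also appears in the next two proofs. Take $h_0,h_1\in\cH$ and points $x_0,x_1$ with $h_0(x_0)=h_1(x_0)$, $h_0(x_1)=0$ and $h_1(x_1)=1$. For $p_0,p_1\ge0$ with $p_0+p_1\le1$, define $\cE(p_0,p_1)$ by the masses
\begin{equation}\label{eq:E}
(x_1,1):p_0,\qquad(x_1,0):p_1,\qquad(x_0,h_0(x_0)):1-p_0-p_1.
\end{equation}
Any $g$ has risk at least $p_{g(x_1)}$ on this domain, and $h_j$ has risk exactly $p_j$.

Let $k\ge K$. Repeat the construction of the sources with $r=1$, $n=\lceil L_s(1)\rceil$, one bit $\sigma$, and $\cE$ in place of $\cD^1$. The $\chi^2$ divergence from $\cE(a,a)$ is at most $(\frac83+\frac83+16)w^2\le22w^2$, so Lemma~\ref{lem:tv} still applies. Put $s_1=\lceil s/212\rceil$. The target has mass $2a+\eps s_1/s$ on $x_1$ and the rest on $x_0$, and it is labeled by $h_\sigma$. Its marginal is fixed.

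As before, with probability at least $1/6$ we have both $g(x_1)\ne\sigma$ and $N_1\ge s_1$. When $N_1\ge s_1$, let $\alpha$ be uniform on $s_1$ marked and $s-s_1$ neutral sources. Then $\cD_\alpha$ has the same marginal as the target. The hypothesis $h_\sigma$ shows that $\nu\le a$ and $\lambda_\alpha\le a$. If also $g(x_1)\ne\sigma$, then
\[
\err_T(g)\ge2a+\eps s_1/s\ge\nu+\lambda_\alpha+\eps/212.
\]
This proves part (ii). \qed

\subsection{Proof of Thm.~\ref{thm:exact}}
For $t\in(0,1]$, define the polynomial of degree $m$
\begin{equation}\label{eq:G}
G_t(p)=\tfrac12\bigl(1+T_m(2p/t-1)\bigr)=T_m(\sqrt{p/t})^2.
\end{equation}
It takes values in $[0,1]$ on $[0,t]$ and is increasing on $[t,\infty)$.

(i) Let $\pi_h$ be the law of $\err_\cD(h)$ under $\Pi$, and work on the event of Lemma~\ref{lem:conc}. Both $t_1(h^*)$ and $t_2(h^*)$ are at most $\nu$, so $t_1(\widehat h)\le\widehat\nu(\widehat h)\le\nu$. Hence some $\pi_0$ on $[0,\nu]$ has $\|B\pi_0-B\pi_{\widehat h}\|\le2\eta$. Lemma~\ref{lem:mono}, applied to products of bits, shows that each of the first $m$ moments of $\pi_0$ and $\pi_{\widehat h}$ differs by at most $2\eta$. By Lemma~\ref{lem:cheb}(d),
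\[
\int G_\nu\,d\pi_{\widehat h}\le1+\eta\,T_m(1+2/\nu).
\]
Since $G_\nu(\tau)=1/\beta_m^*$, Markov's inequality gives the stated bound. With $\delta=1/k$ we have $\eta\to0$, so Deconv-Max succeeds.

(ii) Among three distinct binary functions, some two are not complements of each other. These two agree at one point and differ at another, so the domains \eqref{eq:E} are available. Choose $\tau'\in(\tau,1-\nu)$ with $T_m(\sqrt{\tau'/\nu})^{-2}>\beta$. Apply Lemma~\ref{lem:match} with $n=m$, $a=w=\nu$ and $\xi=\tau'/\nu-1$.

For $\sigma\in\{0,1\}$, let $\Pi_\sigma$ be the law of $\cE(p_0,p_1)$ with independent $p_\sigma\sim\pi_0$ and $p_{1-\sigma}\sim\pi_1$. It is admissible, with $h^*=h_\sigma$. The probability of any batch is a polynomial of degree at most $m$ in $(p_0,p_1)$. So the data have the same law under $\Pi_0$ and $\Pi_1$, for every $k$. For one value of $\sigma$, the output therefore has $g(x_1)=1-\sigma$ with probability at least $1/2$. Such a $g$ has risk at least $\tau'$ on a set of domains of $\Pi_\sigma$-measure $\pi_1(\{\tau'\})>\beta$. \qed

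\subsection{Proof of Thm.~\ref{thm:monotone}}
Soft-Max minimizes the mean of $x\mapsto e^{\gamma x/m}$ under $Q_h$. This function is increasing and bounded by $e^\gamma$. Its mean under $\Bin(m,p)$ is $(1+zp)^m$, where $z=e^{\gamma/m}-1$. On the event of Lemma~\ref{lem:conc}, its means under $Q_h$ and $B\pi_h$ differ by at most $\eta e^\gamma$. Comparing a minimizer $h$ with $h^*$ and applying Markov's inequality gives
\[
\Pr\nolimits_{\cD\sim\Pi}(\err_\cD(h)>\tau)\le\frac{(1+z\nu)^m+2\eta e^\gamma}{(1+z\tau)^m}.
\]
If $\beta>(\nu/\tau)^m$, fix $\gamma$ so large that $((1+z\nu)/(1+z\tau))^m<\beta$, and let $k\to\infty$ with $\delta=1/k$.

For the lower bound, let $\cH=\{h_0,h_1\}$ as in \eqref{eq:E}, and let $\beta<(\nu/\tau)^m$. Choose $\tau'\in(\tau,1-\nu)$ and $\beta'>\beta$ with $\beta'(\tau'/\nu)^m<1$. Let $\Pi$ put mass $\beta'$ on $\cE(\nu,\tau')$ and the rest on $\cE(\nu,0)$. Then $h_0$ has risk $\nu$ everywhere, and $h_1$ fails. The likelihood ratio of $\Bin(m,\tau')$ to $\Bin(m,\nu)$ is at most $(\tau'/\nu)^m$. So for every $j\in[m]$,
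\[
\beta'\Pr(\Bin(m,\tau')\ge j)<\Pr(\Bin(m,\nu)\ge j).
\]
By the law of large numbers, with probability tending to $1$, for every $j\in[m]$ the hypothesis $h_1$ has fewer batches with at least $j$ errors than $h_0$ has. The sorted empirical risks of $h_1$ are then at most those of $h_0$ at every rank. Hence $h_1$ minimizes every monotone objective.

For Hard-Max, let $\Pi$ be the point mass at $\cE(\nu,\tau')$ for any $\tau'\in(\tau,1-\nu)$. With probability tending to $1$, each hypothesis misclassifies some entire batch. Both then have objective value $1$, so the failing hypothesis $h_1$ is a minimizer. \qed

\subsection{Proof of Thm.~\ref{thm:adv}}
(i) Let $\mathcal F$ consist of the functions $h'\oplus h''$ with $h',h''\in\cH$, together with their complements. Then $|\mathcal F|\le2N^2$. For $\theta=(\phi,h)$ and $f\in\mathcal F$, put
\[
u_{\theta,f}(x,y)=\tfrac13\Bigl(1+\mathbf 1(h(\phi(x))\ne y)+f(\phi(x))-\EE_{\cD_T}[f\circ\phi]\Bigr)\in[0,1],
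\]
and let $p_{\theta,f}(\cD)$ be its mean under $\cD$. Then $\max_fp_{\theta,f}(\cD)=(1+J_\cD(\theta))/3$.

Let $t=(1+\nu)/3\in[\frac13,1]$. By Lemma~\ref{lem:cheb}, the absolute coefficients of $G_t$ in \eqref{eq:G} sum to at most $T_m(7)\le14^m$. In $G_t(p)$, replace each power $p^j$ by the product of $u_{\theta,f}$ over the first $j$ examples of a batch, and then sum over $f$. This gives a statistic $U_\theta$ of the batch with
\[
|U_\theta|\le2N^214^m,\qquad\EE[U_\theta\mid\cD]=\sum_{f\in\mathcal F}G_t(p_{\theta,f}(\cD)).
\]
The learner minimizes the average of $U_\theta$ over the $k$ batches.

A pair with $J_\cD\le\nu$ almost surely has $\EE U_\theta\le2N^2$. Since $G_t\ge0$ and $t\le1$, a failing pair has
\[
\EE U_\theta\ge\beta\,G_t(t+\eps/3)\ge\tfrac\beta4\exp\left(2m\arsinh\sqrt{\eps/3}\right)\ge4N^2
\]
by the choice of $m$. By Hoeffding's inequality and a union bound over the $N|\Phi|$ pairs, with probability at least $1-\delta$ every average differs from its mean by less than $N^2$. No failing pair is then a minimizer.

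(ii) Let $\mathcal Z=\{0,1\}^{N-1}$ and $\mathcal X=\mathcal Z\times\mathcal Z$, and let $\phi_0,\phi_1$ be the projections onto the two blocks. Let $\cH$ consist of the zero function and the $N-1$ coordinates. All labels are $0$, and the target marginal is uniform. In each source the bits are independent, and a bit with \emph{bias} $b\in[0,\frac12]$ has mean $\frac12+b$. The xor of two bits with biases $b,b'$ has mean $\frac12-2bb'$, and $2bb'\le\max\{b,b'\}$. Hence $\frac12\dHH(\phi_j\cD_T,\phi_j\cD)$ is the largest bias in block $j$.

Apply Lemma~\ref{lem:match} with $n=m$, $a=w=\frac14$ and $\xi=8\eps$. Then $\pi_1$ has an atom of mass $q\ge e^{-2m\sqrt{8\eps}}$ at $\frac14+2\eps\le\frac12$. Under $\Pi_\sigma$, draw all biases independently, from $\pi_0$ in block $\sigma$ and from $\pi_1$ in the other block. The pair $(\phi_\sigma,0)$ shows that $\Pi_\sigma$ is admissible. The probability of a batch has degree at most $m$ in each bias, so the data have the same law under $\Pi_0$ and $\Pi_1$. For one value of $\sigma$, the learner therefore picks $\phi_{1-\sigma}$ with probability at least $1/2$.

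Any pair with that encoder has $J_\cD\ge\nu+2\eps$ with $\Pi_\sigma$-probability at least $1-e^{-(N-1)q}$. Suppose $2m\sqrt{8\eps}\le\frac13\log(N/\beta)$. Since $N/\beta\ge8$, we get $(N-1)q\ge\frac N2(\beta/N)^{1/3}\ge2\beta$. Finally $1-e^{-2\beta}>\beta$ for $0<\beta\le1/4$, so the pair fails. \qed

\end{document}
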